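\documentclass{article}
\usepackage[top=0.8in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Markov random geometric graphs in high dimension:\\
the dynamic is lost before the geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Markov Random Geometric Graph (MRGG) of Duchemin and De Castro, the latent points perform an isotropic random walk on $\Sph^{d-1}$, whose jump law is called the \emph{latitude}. We determine up to which dimension the latitude can be tested or estimated from a dense graph with $n$ time-stamped nodes, when inner products have their typical size $d^{-1/2}$.

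Two latitudes can be told apart if $d\ll n^{1+1/m}$ and cannot if $d\gg n^{1+1/m}$. Here $m$ is the first degree at which their moments, weighted by the connection probability or by its complement, differ. Every $m\geq1$ occurs when testing against independent sampling, even for chains whose transition density lies between $1/3$ and $3$. So a Markovian dynamic may be invisible in dimension $n^{1.01}$, although the geometry stays visible up to dimension $n^3$.

For $d\geq C_0n$, we also show that the minimax rate for estimating an $\alpha$-H\"older latitude is $\big(1\wedge\frac{\log(d/n)+\log\log n}{\log n}\big)^{\alpha}$. Consistent estimation is possible exactly when $d\leq n^{1+o(1)}$. The lower bounds come from a total variation inequality between two geometric graphs, which holds even when both are far from the Erd\H{o}s--R\'enyi model.
\end{abstract}

\section{Introduction}

In a Random Geometric Graph (RGG), nodes receive independent latent points and connect according to their distances. Duchemin and De Castro~\cite{DD22} turned this into a growth model, the MRGG, by letting each new latent point jump from the previous one. They estimate the Gram matrix of the latent points \cite[Theorem~4]{DD22} and read the jumps on its superdiagonal. This gives them an estimator of the jump law and a test of the Markovian dynamic against independent sampling \cite[Sections~3 and~6.1]{DD22}. Both procedures are assessed by simulation, and a guarantee for the estimator is left open \cite[Section~7.4.2]{DD22}.

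The dimension $d$ is fixed in~\cite{DD22}. On the other hand, the geometry of a dense RGG can be detected as long as $d\ll n^3$~\cite{BDER16}. We ask how far in $d$ inference on the \emph{dynamic} can be pushed, by any method.

\paragraph{The MRGG in high dimension.}
Let $\mu$ be a probability measure on $(-\sqrt d,\sqrt d)$, the \emph{latitude}, and let $p:\R\to[0,1]$ be a measurable function, the \emph{envelope}. Draw $X_1$ uniformly on $\Sph^{d-1}$ and $z_1,\dots,z_{n-1}$ independently from $\mu$. Set
\[
X_{i+1}=r_iX_i+\sqrt{1-r_i^2}\;\Theta_i,\qquad r_i=z_i/\sqrt d,
\]
where $\Theta_i$ is a uniform unit vector orthogonal to $X_i$. Given the latent points, the edges
\[
A_{i,j}\sim\mathrm{Ber}\big(p(\sqrt d\,\langle X_i,X_j\rangle)\big),\qquad i<j,
\]
are independent. We observe $A$, with nodes labelled by arrival time, and denote its law by $P_\mu$.

This is the model of~\cite{DD22}, with inner products measured in units of $d^{-1/2}$. The latent points are i.i.d.\ uniform when $\mu$ equals $\gamma_d$, the law of $\sqrt d\langle X,X'\rangle$ for independent uniform $X,X'$. This law is close to the standard Gaussian law $\gamma$. If the transition kernel is at most $B$ times the uniform measure, a condition used in \cite[Appendix~G]{DD22}, then $\mu\leq B\gamma_d$. So $d^{-1/2}$ is the natural unit. The Heaviside envelope $p=\mathbf 1_{[0,\infty)}$, which~\cite{DD22} use for their test, is unchanged by the rescaling.

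\paragraph{What the graph retains of the dynamic.}
Put $\chi_1=p$ and $\chi_0=1-p$, and define the \emph{weighted moments}
\begin{equation}\label{e:mom}
M_{k,s}(\mu):=\int z^k\chi_s(z)\,\mu(dz)=\E\big[z_i^k\,\mathbf 1_{A_{i,i+1}=s}\big],\qquad k\geq0,\ s\in\{0,1\}.
\end{equation}
We show that the graph forgets these moments one degree at a time: those of degree $m$ are lost at $d\asymp n^{1+1/m}$ (Theorem~\ref{thm:test}). Table~\ref{tab} gives examples. The whole latitude can be estimated only while the number of surviving moments diverges, and this number determines the minimax rate (Theorem~\ref{thm:est}).

\begin{table}[ht]
\centering
\begin{tabular}{lcc}\toprule
Law of $z=\sqrt d\,\langle X_i,X_{i+1}\rangle$ & $m$ & Critical dimension\\\midrule
any fixed sub-Gaussian law with $\mathbb P(z\geq0)\neq1/2$ & $0$ & none\\
uniform on $\{\pm1\}$ & $1$ & $n^2$\\
uniform on $\{\pm\sqrt{2/\pi}\}$ & $2$ & $n^{3/2}$\\
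symmetrized $q$-point Gauss quadrature of the half-normal law & $2q$ & $n^{1+1/(2q)}$\\\bottomrule
\end{tabular}
\caption{Testing a Markovian dynamic against i.i.d.\ sampling, with the Heaviside envelope.}
\label{tab}
\end{table}

\paragraph{Previous works.}
Inference in spherical RGGs of fixed dimension is studied in~\cite{CLP19,AC19} for independent points and in~\cite{DD22} for Markovian points; see the survey~\cite{DDsurvey}. We know of no earlier lower bound for testing or estimating a latitude, and of no result on MRGGs of growing dimension.

The threshold $d\asymp n^3$ for geometry is due to Bubeck, Ding, Eldan and R\'acz~\cite{BDER16}, and its critical window to Mao and Wee~\cite{MW26}. Other envelopes are treated in~\cite{MWX26,HL26}, sparser graphs in~\cite{Du26}, and planted geometry in~\cite{BLY26}. Wishart matrices with hidden entries are studied in~\cite{BBH21}. In all these testing problems, one hypothesis has independent entries. Our thresholds lie in the range $n\ll d\leq n^2$, where neither hypothesis is close to such a model. Ch\'etelat and Wells~\cite{CW19} found a sequence of scales between $n$ and $n^3$ for a different question, the approximation of a single Wishart density. For independent points, latent inner products cannot be recovered once $d\gtrsim n$~\cite{MZ24}.

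Several of our ingredients are borrowed. Moment matching is the standard route to lower bounds for mixtures of \emph{independent} noisy observations \cite{LNS99,WY20}. Unbiased moment estimates and polynomial projections are standard for the upper bounds \cite{RR05,TKV17,WY20}. Passing from the graph to the Gram matrix comes from~\cite{BDER16}, and strong log-concavity after truncation is also used in~\cite{Du26}. Our contribution is a moment comparison inequality for the MRGG, in which the observations on different jumps are dependent, with the same dependence on $n$ as for independent data.

\paragraph{Outline.}
Section~\ref{sec:tv} gives the comparison inequality. Section~\ref{sec:test} treats testing and Section~\ref{sec:est} treats estimation. Section~\ref{sec:disc} discusses the scope of the results. The remaining proofs are in the Appendix.

\paragraph{Notations.}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_2$ for the Euclidean or Lebesgue $L^2$ norm, and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. Limits are taken as $n\to\infty$ with $d=d(n)\to\infty$, and $u\ll v$ means $u/v\to0$. The constants $c,C>0$ may change from line to line. They are universal in Section~\ref{sec:tv} and Appendix~\ref{app:lemmas}. Elsewhere they may depend on the fixed parameters of the statement, but never on $n$ or $d$.

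\section{Comparison of two latitudes}\label{sec:tv}

\subsection{The approach in a nutshell}

We give the statistician more than the graph, namely
\[
Y:=\big(\langle X_i,X_j\rangle\big)_{j\geq i+2}\qquad\text{and}\qquad \mathbf s=(s_i)_{i<n}:=(A_{i,i+1})_{i<n}.
\]
The graph can be simulated from $(Y,\mathbf s)$ without knowing $\mu$. Only the jumps are now hidden.

Changing the law of the jumps one at a time and adding the costs would give indistinguishability only for $d\gg n^{1+2/m}$. We change them all together, and show that the $n-1$ resulting terms behave as if they were orthogonal. Two facts make this work. Given the jumps, $Y$ is strongly log-concave on a convex set of high probability. Moreover, each jump acts on the likelihood through a $2\times2$ Schur complement, and these Schur complements are \emph{jointly} a $C\sqrt{n/d}$-Lipschitz function of $Y$.

\subsection{Theoretical guarantee}

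For two latitudes $\mu_0,\mu_1$ we define $\Delta_k\geq0$, with the convention $0/0=0$, by
\begin{equation}\label{e:Delta}
\Delta_k^2:=\sum_{s\in\{0,1\}}\frac{\big(M_{k,s}(\mu_1)-M_{k,s}(\mu_0)\big)^2}{M_{0,s}(\mu_0)+M_{0,s}(\mu_1)}\;\leq\;\int z^{2k}\,(\mu_0+\mu_1)(dz).
\end{equation}
The inequality is Cauchy--Schwarz.

\begin{theorem}\label{thm:tv}
There are universal constants $C_0,C$ with the following property. Let $d\geq C_0n$, and let $\mu_0,\mu_1$ be supported in $[-K,K]$ with $K\leq\sqrt n$. Then for every envelope and every $R$ with $2K\vee\sqrt{d/n}\leq R\leq\sqrt d/8$,
\[
\TV(P_{\mu_0},P_{\mu_1})\leq\sqrt n\;e^{CnR^2/d}\sum_{k\geq0}\frac{\Delta_k}{R^k}+Ce^{-n}.
\]
The same bound holds for the two laws of $(Y,\mathbf s)$.
\end{theorem}

\noindent\textbf{Remark.} With $R=\sqrt{d/n}$, degree $k$ contributes $C\Delta_k\sqrt{n^{k+1}/d^k}$. This choice gives the testing thresholds. A larger $R$ is needed for the estimation rate.

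\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Put $\eps=n/d$ and $\nu=(d-n-1)/2$. Let $W(z,y)$ be the symmetric $n\times n$ matrix with unit diagonal, superdiagonal $z/\sqrt d$, and remaining upper entries $y$. Write $z^{i\to w}$ for the vector $z$ with $z_i$ replaced by $w$. We need two lemmas, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:dens}
There are universal constants $C_0,C_1$, with $C_1+2\leq\sqrt{C_0}/10$, such that the following holds for $d\geq C_0n$. Given the jumps $z\in(-\sqrt d,\sqrt d)^{n-1}$, the law $Q_z$ of $Y$ has density
\begin{equation}\label{e:dens}
q_z(y)=c_{n,d}\,\det W(z,y)^{\nu}\,\mathbf 1_{W(z,y)\succ0}\prod_{i<n}(1-z_i^2/d)^{-(d-3)/2}.
\end{equation}
The convex set $\mathcal C:=\{y:\|W(0,y)-\Id\|\leq C_1\sqrt\eps\}$ satisfies $Q_z(\mathcal C)\geq1-2e^{-2n}$ whenever $\max_i|z_i|\leq\sqrt n$.
\end{lemma}

Let $\E_z$ and $\Var_z$ refer to the law $Q_z$ conditioned on $\mathcal C$.

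\begin{lemma}\label{lem:orth}
Under the assumptions of Theorem~\ref{thm:tv}, let $z\in[-K,K]^{n-1}$. For $y\in\mathcal C$, the ratio $\Lambda_i(w):=q_{z^{i\to w}}(y)/q_z(y)$ is the sum of a power series $\sum_k\Lambda_{i,k}(y)w^k$ on $|w|\leq R$. For all $k\geq0$ and $a\in\R^{n-1}$,
\[
\E_z\Lambda_{i,k}^2\leq e^{C\eps R^2}R^{-2k},\qquad
\Var_z\Big(\sum_ia_i\Lambda_{i,k}\Big)\leq e^{C\eps R^2}R^{-2k}\|a\|_2^2 .
\]
\end{lemma}

Let $\mu_t=(1-t)\mu_0+t\mu_1$. Under the latitude $\mu_t$, the pairs $(z_i,s_i)$ are i.i.d.; we write $\E^t$ for the expectation over them. The density of $(Y,\mathbf s)$ is
\[
f_t(y,\mathbf s)=\int q_z(y)\prod_j\chi_{s_j}(z_j)\,\mu_t(dz_j),
\]
which is a polynomial in $t$. For $0<t<1$, define
\[
\sigma_s(dw):=\frac{\chi_s(w)\,(\mu_1-\mu_0)(dw)}{M_{0,s}(\mu_t)},\qquad a_k(s):=\int w^k\sigma_s(dw).
\]
If the denominator vanishes, so does the numerator, and we set $\sigma_s=0$. With $\bar t=t\wedge(1-t)$,
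\begin{equation}\label{e:ak}
\E^ta_0(s_i)=0,\qquad \E^ta_k(s_i)^2\leq\Delta_k^2/\bar t,\qquad \E^t|\sigma_{s_i}|(\R)\leq2 .
\end{equation}
Differentiate $f_t$ by the product rule. In the $i$-th term, rename $z_i$ as $w$ and insert the factor $\int\chi_{s_i}(z_i)\mu_t(dz_i)/M_{0,s_i}(\mu_t)=1$. For $y\in\mathcal C$, this gives
\[
\partial_tf_t(y,\mathbf s)=\int F\,q_z(y)\prod_j\chi_{s_j}(z_j)\,\mu_t(dz_j),\qquad
F:=\sum_i\int\Lambda_i(w)\,\sigma_{s_i}(dw).
\]
By Lemma~\ref{lem:dens}, it follows that
\begin{equation}\label{e:path}
\TV(f_0,f_1)\leq2e^{-2n}+\frac12\int_0^1\E^t\Big[|\E_zF|+\sqrt{\Var_zF}\Big]dt .
\end{equation}

For real $|w|\leq K$, the mean $\E_z\Lambda_i(w)=Q_{z^{i\to w}}(\mathcal C)/Q_z(\mathcal C)$ is within $4e^{-2n}$ of $1$. So~\eqref{e:ak} gives
\[
\E^t|\E_zF|\leq\E^t\Big|\sum_ia_0(s_i)\Big|+8ne^{-2n}\leq\Delta_0\sqrt{n/\bar t}+8ne^{-2n}.
\]
Next, $F=\sum_k\sum_ia_k(s_i)\Lambda_{i,k}$. Minkowski's inequality, Lemma~\ref{lem:orth} and~\eqref{e:ak} give
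\[
\E^t\sqrt{\Var_zF}\leq e^{C\eps R^2}\sum_kR^{-k}\,\E^t\Big(\sum_ia_k(s_i)^2\Big)^{1/2}
\leq e^{C\eps R^2}\sqrt{n/\bar t}\,\sum_k\Delta_kR^{-k}.
\]
Insert both bounds in~\eqref{e:path}. The function $\bar t^{-1/2}$ is integrable, and constant factors are absorbed in the exponential because $\eps R^2\geq1$.
\end{proof}

\section{Markovian dynamic testing}\label{sec:test}

\subsection{Profiles and their order}

The null latitude $\gamma_d$ depends on $d$, so we work with sequences of latitudes.

\begin{definition}\label{def:profile}
A sequence of latitudes $(\mu^d)_d$ has \emph{profile} $\mu$, a probability measure on $\R$, if for some $B$ and all large $d$,
\[
\TV(\mu^d,\mu)\leq B/d\qquad\text{and}\qquad\int e^{z^2/B}\mu^d(dz)\leq B .
\]
The \emph{order} of two distinct profiles $\mu_0,\mu_1$ is the least $m\geq0$ such that $M_{m,s}(\mu_0)\neq M_{m,s}(\mu_1)$ for some $s\in\{0,1\}$.
\end{definition}

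A profile inherits the exponential moment bound. It is therefore determined by its moments, and the order is finite. Every sub-Gaussian law is the profile of its normalized restrictions to $(-\sqrt d,\sqrt d)$. The null sequence $(\gamma_d)$ has profile $\gamma$, by (F1) in Appendix~\ref{app:tools}.

Our lower bounds hold for every envelope. The upper bounds need the following condition, which holds for every monotone envelope that is not almost everywhere constant.

\smallskip
\noindent\textbf{Assumption H.} The envelope is fixed and $\int z\,p(z)\,\gamma(dz)\neq0$.

\subsection{Estimating weighted moments from common neighbors}

Let $\bar p_d=\int p\,d\gamma_d$ and $\rho_d=\int zp(z)\gamma_d(dz)$. Set
\[
L=\Big\lceil\frac{9\log n}{\log d}\Big\rceil,\qquad N=\Big\lfloor\frac n{4L+2}\Big\rfloor,\qquad t_i=(i-1)(2L+1)+1\quad(1\leq i\leq2N).
\]
Then $N\geq cn/\log n$, and $N\geq cn$ when $d\geq\sqrt n$. We measure the jumps at times $t_1,\dots,t_N$ using the nodes $t_{N+1},\dots,t_{2N}$ as witnesses. For $i,j\leq N$, put
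\[
v_{i,j}=\frac{\sqrt d}{\rho_d^2}\,(A_{t_i,t_{N+j}}-\bar p_d)(A_{t_i+1,t_{N+j}}-\bar p_d),
\]
\[
U_{i,k}=\binom Nk^{-1}\sum_{|J|=k}\ \prod_{j\in J}v_{i,j},\qquad
\widehat M_{k,s}=\frac1N\sum_{i=1}^N\mathbf 1_{A_{t_i,t_i+1}=s}\,U_{i,k},
\]
where $J$ ranges over subsets of $\{1,\dots,N\}$. The sum over $J$ is an elementary symmetric polynomial, so it can be computed in polynomial time.

\begin{proposition}\label{prop:mom}
Let Assumption H hold, let $\int z^2d\mu\leq B$, and let $n,d$ be larger than a constant depending on $p$ and $B$. The subgraph used above has a law within $n^{-2}$ in total variation of a law $\widetilde P_\mu$ under which, for all $k\geq1$ with $k^3d\leq N^2$,
\[
\widetilde\E\big(\widehat M_{k,s}-M_{k,s}(\mu)\big)^2\leq C^k\,\eta_k\int(1+|z|)^{2k+2}\mu(dz),\qquad
\eta_k:=\frac1d+\frac{\sqrt d}N+\frac1N\Big(1+\frac{kd}N\Big)^k .
\]
The constant $C$ depends only on $p$ and $B$.
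\end{proposition}

\subsection{The detection threshold}

\begin{theorem}\label{thm:test}
Let $(\mu_0^d)$ and $(\mu_1^d)$ have distinct profiles, of order $m$, and write $\TV_n=\TV(P_{\mu_0^d},P_{\mu_1^d})$. If $m=0$, then $\TV_n\to1$ however fast $d$ grows. If $m\geq1$:
\begin{itemize}
\item[(i)] when $d\gg n^{1+1/m}$, we have $\TV_n\to0$;
\item[(ii)] when $d\ll n^{1+1/m}$ and Assumption H holds, we have $\TV_n\to1$, and thresholding $\widehat M_{m,s}$ for a suitable $s$ gives a test whose two errors tend to zero.
\end{itemize}
\end{theorem}

The testing problem of \cite[Section~6.1]{DD22} is the case $\mu_0^d=\gamma_d$. All the thresholds occur in that problem, and they occur for chains that mix in a bounded number of steps.

\begin{proposition}\label{prop:ex}
For every envelope and every $m\geq1$, there is a sequence of latitudes whose profile has order $m$ against $\gamma$, and whose transition densities with respect to the uniform measure take values in $[1/3,3]$.
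\end{proposition}

\noindent\textbf{Remarks.}
\begin{itemize}
\item Under Assumption H, every alternative profile is detectable when $d\leq n^{1+o(1)}$. When $d\geq n^{1+c}$ for some $c>0$, some alternative of Proposition~\ref{prop:ex} defeats all tests. An observer of the latent points would detect that alternative in every dimension.
\item Take the Heaviside envelope and $n^{1+1/m}\ll d\ll n^3$. The MRGG is then indistinguishable from the RGG, and hence, by~\cite{BDER16}, distinguishable from the Erd\H{o}s--R\'enyi graph.
\item For this envelope and a symmetric profile with no atom at $0$, the order against $\gamma$ is the first $k$ at which $\E|z|^k$ differs from its Gaussian value. This gives Table~\ref{tab}.
\end{itemize}

\section{Nonparametric estimation of the latitude function}\label{sec:est}

For $\alpha>0$ and $B\geq1$, let $\mathcal G$ be the set of probability densities on $[-1,1]$ whose H\"older $C^\alpha$ norm is at most $B$. Suppose that $\mu$ has density $g\in\mathcal G$. The latitude function of~\cite{DD22} is then $f_{\mathcal L}(r)=\sqrt d\,g(\sqrt d\,r)$. It is bounded, and for large $d$ the chain is uniformly ergodic by~\eqref{e:mix} below, so Assumption~A of~\cite{DD22} holds. Up to constants, the $L^2$ error on $g$ is the relative $L^2$ error on $f_{\mathcal L}$. Define
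\[
\mathcal R_{n,d}:=\inf_{\widehat g}\ \sup_{g\in\mathcal G}\ \E\|\widehat g(A)-g\|_2 .
\]

\begin{theorem}\label{thm:est}
Let Assumption H hold. For $n$ large enough and all $d\geq C_0n$,
\[
\mathcal R_{n,d}\asymp\Big(1\wedge\frac{\log(d/n)+\log\log n}{\log n}\Big)^{\alpha},
\]
with constants depending only on $\alpha$, $B$ and $p$. The lower bound holds for every envelope. Along any sequence $d\to\infty$, we have $\mathcal R_{n,d}\to0$ if and only if $\limsup\frac{\log d}{\log n}\leq1$.
\end{theorem}

The estimator of~\cite{DD22} starts by recovering the individual jumps. That step breaks down earlier: once $d\gg n$, the whole graph says no more about $z_i$ than the single bit $A_{i,i+1}$.

\begin{proposition}\label{prop:single}
Let $\mu$ be supported in $[-1,1]$, let $n\geq64$ and let $d\geq C_0n$. For every envelope, every $i$ and every estimator $\widehat z_i(A)$,
\[
\E(\widehat z_i-z_i)^2\geq\E\Var(z_i\mid A_{i,i+1})-C\big(\sqrt{n/d}+e^{-n}\big).
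\]
\end{proposition}

Thus, for $n\ll d\leq n^{1+o(1)}$, the density of the jumps can be estimated consistently although no single jump can.

\section{Discussion}\label{sec:disc}

\subsection{Scope of the results}
The lower bounds allow the statistician to know the envelope, the dimension, and all inner products between non-consecutive latent points. The upper bounds use $d$ and the two numbers $\bar p_d$ and $\rho_d^2$; we do not study adaptation to them. Our results concern growing dimension. They do not decide whether the kernel estimator of~\cite{DD22} is consistent for fixed $d$.

\subsection{Future research directions}
We have not determined the limit of the total variation distance in the window $d\asymp n^{1+1/m}$, which would be the analogue of~\cite{MW26}, or the minimax rate for $d<C_0n$. Our lower bounds extend to the relatively sparse model of \cite[Section~4]{DD22}, since that graph is obtained by deleting edges at random. We do not claim that they are sharp there, or when Assumption H fails.

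\begin{thebibliography}{99}\small
\bibitem{AC19} E. Araya and Y. De Castro. Latent distance estimation for random geometric graphs. \emph{NeurIPS}, 2019. arXiv:1909.06841.
\bibitem{AH12} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{BL00} S. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.
\bibitem{BLY26} J. Bok, S. Li and S. H. Yu. Detection of local geometry in random graphs: information-theoretic and computational limits. arXiv:2603.24545, 2026.
\bibitem{BBH21} M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.
\bibitem{BDER16} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 49, 2016.
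\bibitem{CW19} D. Ch\'etelat and M. T. Wells. The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.}, 47, 2019.
\bibitem{DS01} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{CLP19} Y. De Castro, C. Lacour and T. M. Pham Ngoc. Adaptive estimation of nonparametric geometric graphs. arXiv:1708.02107.
\bibitem{DF87} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23, 1987.
\bibitem{Du26} Du et al. Resolution of the detection threshold conjecture for random geometric graphs in the $d>n$ regime. arXiv:2607.02013, 2026.
\bibitem{DD22} Q. Duchemin and Y. De Castro. Markov random geometric graph, MRGG: A growth model for temporal dynamic networks. \emph{Electron. J. Stat.}, 16, 2022. arXiv:2006.07001.
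\bibitem{DDsurvey} Q. Duchemin and Y. De Castro. Random geometric graph: Some recent developments and perspectives. arXiv:2203.15351, 2022.
\bibitem{HL26} D. Huang and S. Li. Detecting random geometric graphs with general kernel. arXiv:2610.12765, 2026.
\bibitem{J97} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LNS99} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem{MW26} C. Mao and T. L. H. Wee. Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272, 2026.
\bibitem{MWX26} C. Mao, Y. Wu and J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998, 2026.
\bibitem{MZ24} C. Mao and S. Zhang. Impossibility of latent inner product recovery via rate distortion. Preprint, 2024.
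\bibitem{M82} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{RR05} F. Roueff and T. Ryd\'en. Nonparametric estimation of mixing densities for discrete distributions. \emph{Ann. Statist.}, 33, 2005.
\bibitem{TKV17} K. Tian, W. Kong and G. Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem{WY20} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.
\end{thebibliography}

\appendix
\bigskip
\noindent\textbf{Guidelines for the Appendix.}
Appendix~\ref{app:tools} lists the classical facts we use. Appendix~\ref{app:lemmas} completes the proof of Theorem~\ref{thm:tv}. Appendix~\ref{app:mom} analyzes the moment estimators. Appendices~\ref{app:test} and~\ref{app:est} deduce the results on testing and on estimation.

\section{Useful results}\label{app:tools}

\begin{itemize}
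\item[(F1)] If $X$ is uniform on $\Sph^{d-1}$ and $k\leq4$, the first $k$ coordinates of $\sqrt dX$ are within $C/d$ in total variation of a standard Gaussian vector~\cite{DF87}. Also, the even moments of $\gamma_d$ are at most those of $\gamma$.

\item[(F2)] For $d\geq n$, the Gram matrix $W$ of $n$ independent uniform points has density proportional to $\det W^{(d-n-1)/2}$ on the positive definite matrices with unit diagonal \cite[Section~5.1]{M82}.

\item[(F3)] A $d\times n$ matrix with i.i.d.\ $\mathcal N(0,1/d)$ entries, $d\geq n$, has all its singular values within $3\sqrt{n/d}$ of $1$ with probability at least $1-2e^{-2n}$ \cite[Theorem~II.13]{DS01}.

\item[(F4)] Consider a probability density $e^{-V}$ on a convex body on which $\nabla^2V\succeq\kappa\,\Id$. Smooth real functions $F$ satisfy $\Var F\leq\kappa^{-1}\E\|\nabla F\|_2^2$ and $\E e^{t(F-\E F)}\leq e^{t^2\|F\|_{\rm Lip}^2/(2\kappa)}$ for $t\in\R$. These follow from the Brascamp--Lieb and logarithmic Sobolev inequalities; see~\cite{BL00}.

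\item[(F5)] If $G$ is a standard Gaussian vector, $\Pi,\Pi'$ are orthogonal projections and $|h|,|h'|\leq1$, then $|\Cov(h(\Pi G),h'(\Pi'G))|\leq\|\Pi\Pi'\|$. This is Gebelein's inequality \cite[Chapter~10]{J97}.

\item[(F6)] Let $X$ be uniform on $\Sph^{d-1}$ and let $h$ be bounded with $\E h(\langle x,X\rangle)=0$. For unit vectors $x,x'$,
\[
\E\,h(\langle x,X\rangle)h(\langle x',X\rangle)=\sum_{l\geq1}b_l\,G_l(\langle x,x'\rangle),\qquad G_l(r)=\E\big(r+\mathrm i\sqrt{1-r^2}\,V\big)^l .
\]
Here $V$ is a coordinate of a uniform point of $\Sph^{d-2}$, $b_l\geq0$, $\sum_lb_l=\E h(\langle x,X\rangle)^2$ and $b_1=d\,(\E[\langle x,X\rangle h(\langle x,X\rangle)])^2$. This combines the Funk--Hecke formula with Laplace's integral for the normalized Gegenbauer polynomials \cite[Chapter~2]{AH12}.
\end{itemize}

\section{Proofs of the two lemmas for Theorem~\ref{thm:tv}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:dens}}

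Let $\mathbf G$ be as in (F3), with columns $g_1,\dots,g_n$. Given $z$, realize the chain by taking $X_1=g_1/\|g_1\|_2$ and letting $\Theta_i$ be the normalized projection of $g_{i+1}$ on $X_i^\perp$.

The law $Q_z$ does not depend on the latitude, so we may compute it under $\gamma_d$. There the Gram matrix has the density (F2), and the $z_i$ are i.i.d.\ with density proportional to $(1-z^2/d)^{(d-3)/2}$. Dividing gives~\eqref{e:dens} for almost every $z$. The construction shows that $Q_z$ is weakly continuous in $z$, and $q_z$ is continuous in $L^1$ by dominated convergence. So~\eqref{e:dens} holds for every $z$.

Now let $\max_i|r_i|\leq\sqrt\eps$ with $\eps$ small. On the event of (F3), we have $\|\mathbf G^\top\mathbf G-\Id\|\leq C\sqrt\eps$. Since $X_i\in\mathrm{Span}(g_1,\dots,g_i)$, we can write $X_i=\mathbf Gu$ with $u_{i+1}=0$ and $\|u\|_2\leq2$. Hence
\[
\beta_i:=\langle g_{i+1},X_i\rangle=\big((\mathbf G^\top\mathbf G-\Id)u\big)_{i+1}=O(\sqrt\eps).
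\]
Moreover,
\[
g_{i+1}=\beta_iX_i+\sqrt{\|g_{i+1}\|_2^2-\beta_i^2}\;\frac{X_{i+1}-r_iX_i}{\sqrt{1-r_i^2}} .
\]
So $\mathbf G=(X_1,\dots,X_n)\,T$ for a bidiagonal matrix $T$ with $\|T-\Id\|\leq C\sqrt\eps$. The Gram matrix $W(z,Y)=T^{-\top}\mathbf G^\top\mathbf GT^{-1}$ is therefore within $C\sqrt\eps$ of $\Id$. Finally, $\|W(z,Y)-W(0,Y)\|\leq2\sqrt\eps$. This fixes $C_1$, and we then take $C_0$ large enough.\qed

\subsection{Proof of Lemma~\ref{lem:orth}}

For $y\in\mathcal C$, write $W=W(z,y)$. Then $\|W-\Id\|\leq\delta:=(C_1+2)\sqrt\eps\leq1/10$. A unit direction for $y$ corresponds to a symmetric matrix $H$ that vanishes on the three central diagonals and has $\|H\|_F^2=2$. We denote the derivative in that direction by $\partial_H$.

\paragraph{Step 1: Log-concavity.}
On $\mathcal C$,
\[
-\partial_H^2\log q_z=\nu\Tr(W^{-1}HW^{-1}H)\geq\frac{2\nu}{(1+\delta)^2}\geq\frac d2 .
\]
So (F4) applies to $\E_z$ with $\kappa=d/2$.

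\paragraph{Step 2: The Schur complements.}
For $I=\{i,i+1\}$, let
\[
S_i^0=W_{II},\qquad S_i=W_{II}-W_{II^c}(W_{I^cI^c})^{-1}W_{I^cI}=\big((W^{-1})_{II}\big)^{-1}.
\]
The matrix $S_i^0$ does not depend on $y$, and $\|S_i-S_i^0\|\leq2\delta^2$. Both matrices are within $1/4$ of $\Id$. Since $H_{II}=0$,
\[
\partial_HS_i=S_i\,(W^{-1}HW^{-1})_{II}\,S_i=S_i\,(W^{-1}HW^{-1}-H)_{II}\,S_i .
\]
Each matrix entry belongs to at most two of the blocks $I\times I$. Therefore
\begin{equation}\label{e:lip}
\sum_i\|\partial_HS_i\|_F^2\leq C\,\|W^{-1}HW^{-1}-H\|_F^2\leq C\eps .
\end{equation}

\paragraph{Step 3: A formula for $\Lambda_i$.}
Let $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $\|S-\Id\|\leq1/4$ and complex $|h|\leq1/4$, put
\[
\Phi(S,h)=\Tr\log(S+hE)-\Tr\log S,
\]
where the logarithm is defined by its power series at $\Id$. Set $u=w-z_i$ and $h=u/\sqrt d$. Replacing $z_i$ by $w$ adds $hE$ to $S_i$ and to $S_i^0$, and it leaves $W_{I^cI^c}$ unchanged. So for real $|u|\leq\sqrt d/4$ the matrix stays positive definite, and~\eqref{e:dens} gives
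\begin{equation}\label{e:Lambda}
\log\Lambda_i(w)=\nu\,\Phi(S_i,h)-\frac{d-3}2\,\Phi(S_i^0,h).
\end{equation}
We use this formula to define $\Lambda_i$ for complex $w$. If $|w|\leq R$, then $|u|\leq3R/2<\sqrt d/4$. So $\Lambda_i$ is holomorphic in a neighborhood of that disc.

The derivative $\partial_h^2\Phi(S,h)=-\Tr\big[((S+hE)^{-1}E)^2\big]$ is bounded and Lipschitz in $S$. Also $|\nu-\frac{d-3}2|\leq n$. The second derivative of~\eqref{e:Lambda} in $h$ thus has modulus at most $C(d\delta^2+n)\leq Cn$. By Taylor's formula,
\begin{equation}\label{e:taylor}
|\log\Lambda_i(w)-u\,\xi_i|\leq C\eps|u|^2\qquad\text{for }|u|\leq\sqrt d/4,
\end{equation}
where $\xi_i=d^{-1/2}\big[\nu\Tr(S_i^{-1}E)-\frac{d-3}2\Tr((S_i^0)^{-1}E)\big]$ is real.

\paragraph{Step 4: The second moment.}
By~\eqref{e:lip}, $\xi_i$ is $C\sqrt{d\eps}$-Lipschitz on $\mathcal C$. So (F4) gives $\E_ze^{t(\xi_i-\E_z\xi_i)}\leq e^{C\eps t^2}$.

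To bound the mean, take $u=\pm\eps^{-1/2}$. This is allowed in~\eqref{e:taylor} because $\eps^{-1/2}\leq R$. Since $q_{z^{i\to w}}$ is a probability density, $\E_z\Lambda_i(w)\leq1/Q_z(\mathcal C)\leq2$. Jensen's inequality and~\eqref{e:taylor} then give $\pm\eps^{-1/2}\E_z\xi_i\leq C$, that is, $|\E_z\xi_i|\leq C\sqrt\eps$.

Using~\eqref{e:taylor} again, together with $\eps R^2\geq1$, we obtain for complex $|w|\leq R$
\begin{equation}\label{e:L2}
\E_z|\Lambda_i(w)|^2\leq e^{C\eps|u|^2}\,\E_ze^{2\,\mathrm{Re}(u)\,\xi_i}\leq e^{C\eps R^2}.
\end{equation}

\paragraph{Step 5: The variance of a sum.}
For $|w|\leq R$, differentiating~\eqref{e:Lambda} gives
\[
|\partial_H\Lambda_i(w)|=\nu\,|\Lambda_i(w)|\,\Big|\Tr\big[\big((S_i+hE)^{-1}-S_i^{-1}\big)\partial_HS_i\big]\Big|
\leq C\sqrt d\,R\,|\Lambda_i(w)|\,\|\partial_HS_i\|_F .
\]
By Cauchy--Schwarz and~\eqref{e:lip}, in every unit direction,
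\[
\Big|\partial_H\sum_ia_i\Lambda_i(w)\Big|^2\leq Cd\,\eps R^2\sum_ia_i^2|\Lambda_i(w)|^2 .
\]
Apply (F4) to the real and imaginary parts, and use~\eqref{e:L2}:
\begin{equation}\label{e:var}
\E_z\Big|\sum_ia_i\big(\Lambda_i(w)-\E_z\Lambda_i(w)\big)\Big|^2\leq e^{C\eps R^2}\|a\|_2^2 .
\end{equation}
By Cauchy's formula, $\Lambda_{i,k}$ is the average of $w^{-k}\Lambda_i(w)$ over the circle $|w|=R$. The two claims follow from~\eqref{e:L2} and~\eqref{e:var} by Minkowski's inequality.\qed

\section{Proof of Proposition~\ref{prop:mom}}\label{app:mom}

\paragraph{Step 1: Decoupling.}
Let $\mathsf P$ be the transition kernel of the chain and $\pi$ the uniform measure, which is stationary. We have
\[
\sqrt d\,\langle X_1,X_3\rangle=\frac{z_1z_2}{\sqrt d}+\sqrt{(1-r_1^2)(1-r_2^2)}\;\sqrt d\,V,
\]
where $V$ is as in (F6) and independent of $(z_1,z_2)$. Use (F1) and the bound $\TV(\mathcal N(a,v),\gamma)\leq C(|a|+|1-v|)$. They show that, given $(z_1,z_2)$, this variable is within $C(1/d+|z_1z_2|/\sqrt d+r_1^2+r_2^2)$ of $\gamma_d$ in total variation.

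Both $\mathsf P^2(x,\cdot)$ and $\pi$ are invariant under the rotations fixing $x$. So averaging over $(z_1,z_2)$ gives $\sup_x\TV(\mathsf P^2(x,\cdot),\pi)\leq C/\sqrt d$. By submultiplicativity, for large $d$,
\begin{equation}\label{e:mix}
\sup_x\TV(\mathsf P^{2l}(x,\cdot),\pi)\leq(2C/\sqrt d)^l\leq d^{-l/3}\qquad(l\geq1).
\end{equation}
For $l=L$ this is at most $n^{-3}$. The $2N$ pairs $(X_{t_i},X_{t_i+1})$ can therefore be coupled with independent copies of $(X_1,X_2)$, with failure probability at most $n^{-2}$. We let $\widetilde P_\mu$ be the law obtained from independent pairs, and we work under it from now on.

\paragraph{Step 2: The conditional mean.}
Let $\mathcal F$ be generated by the first $N$ pairs and the edges $A_{t_i,t_i+1}$, $i\leq N$. Given $\mathcal F$, the columns $(v_{i,j})_{i\leq N}$ are i.i.d.\ in $j$. Put $\zeta_i=\widetilde\E[v_{i,1}\mid\mathcal F]$.

By (F1) and Assumption H, $|\rho_d|$ is bounded away from zero for large $d$. Apply (F6) to $h(r)=p(\sqrt d\,r)-\bar p_d$, for which $b_1=\rho_d^2$ and $\sum_lb_l\leq1$. We have $G_1(r)=r$, and $|G_l(r)|\leq r^2+\E V^2=r^2+\frac1{d-1}$ for $l\geq2$. So $\zeta_i$ is a function of $z_{t_i}$, and
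\[
|\zeta_i-z_{t_i}|\leq C(1+z_{t_i}^2)/\sqrt d,\qquad|\zeta_i|\leq C(1+|z_{t_i}|).
\]
Write $\omega_k=\int(1+|z|)^{2k+2}d\mu$. The conditional mean $\widetilde\E[\widehat M_{k,s}\mid\mathcal F]$ is the average of the i.i.d.\ variables $\mathbf 1_{A_{t_i,t_i+1}=s}\,\zeta_i^k$. Since $|\zeta_i^k-z_{t_i}^k|\leq C^k(1+|z_{t_i}|)^{k+1}/\sqrt d$, we get
\begin{equation}\label{e:bias}
\widetilde\E\big(\widetilde\E[\widehat M_{k,s}\mid\mathcal F]-M_{k,s}(\mu)\big)^2\leq C^k\omega_k\,(1/d+1/N).
\end{equation}

\paragraph{Step 3: The conditional variance.}
Let $\Gamma_{i,i'}=\Cov(v_{i,1},v_{i',1}\mid\mathcal F)$. Expanding $U_{i,k}$ in the centered variables $v_{i,j}-\zeta_i$ gives
\begin{equation}\label{e:hoeff}
\Cov(U_{i,k},U_{i',k}\mid\mathcal F)=\sum_{l=1}^k\binom kl^2\binom Nl^{-1}(\zeta_i\zeta_{i'})^{k-l}\,\Gamma_{i,i'}^l .
\end{equation}
The combinatorial coefficient is at most $4^k(k/N)^l$. Since $\Gamma_{i,i}\leq Cd$, the terms $i=i'$ contribute at most $C^k\omega_kN^{-1}(1+kd/N)^k$ to $\widetilde\E\Var(\widehat M_{k,s}\mid\mathcal F)$.

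For $i\neq i'$, let $\Pi_i$ be the projection on the plane spanned by the $i$-th pair. The four edges involved are distinct. Hence
\[
\Gamma_{i,i'}=d\rho_d^{-4}\Cov\big(h_i(\Pi_iX),h_{i'}(\Pi_{i'}X)\big),
\]
where the covariance is over a uniform point $X$ and $|h_i|,|h_{i'}|\leq1$. Apply (F1) in a four-dimensional space containing both planes, and then (F5). This gives $|\Gamma_{i,i'}|\leq C(1+d\,\|\Pi_i\Pi_{i'}\|)$.

Given the jumps, the two planes are independent and uniformly distributed. So $\|\Pi_i\Pi_{i'}\|$ is at most a sum of four variables, each distributed as $|\langle X,X'\rangle|$ for independent uniform $X,X'$. By (F1), the $l$-th moment of $|\Gamma_{i,i'}|$ given the jumps is at most $(Cld)^{l/2}$. By~\eqref{e:hoeff} and $k^3d\leq N^2$, the terms $i\neq i'$ contribute at most
\[
C^k\omega_k\sum_{l=1}^k\Big(\frac{k^{3/2}\sqrt d}N\Big)^l\leq C^k\omega_k\,k^{5/2}\frac{\sqrt d}N .
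\]
Adding the two contributions to~\eqref{e:bias} concludes the proof.\qed

\section{Proofs of Theorem~\ref{thm:test} and Proposition~\ref{prop:ex}}\label{app:test}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $\mu_0,\mu_1$ be the profiles. By Definition~\ref{def:profile}, $M_{k,s}(\mu_j^d)\to M_{k,s}(\mu_j)$ for all $k,s,j$. If $m=0$, the bits $A_{i,i+1}$ are i.i.d.\ and their means have different limits under the two hypotheses, so $\TV_n\to1$. Now let $m\geq1$.

(i) Take $K=\log n$, and let $\mu_j'$ be $\mu_j^d$ conditioned on $[-K,K]$. The removed mass is at most $Be^{-K^2/B}$, which is smaller than any power of $n$. So $\TV(P_{\mu_j'},P_{\mu_j^d})\to0$. We bound the quantities $\Delta_k$ of the pair $(\mu_0',\mu_1')$.

For $k<m$, the weighted moments of the profiles agree. Therefore
\[
|M_{k,s}(\mu_1')-M_{k,s}(\mu_0')|\leq\sum_{j}\Big(2K^k\,\TV(\mu_j',\mu_j)+\int_{|z|>K}|z|^kd\mu_j\Big)\leq CK^m(d^{-1}+n^{-2}).
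\]
The same difference is at most $K^k(M_{0,s}(\mu_0')+M_{0,s}(\mu_1'))$. Multiplying the two bounds gives $\Delta_k^2\leq CK^{2m}(d^{-1}+n^{-2})$. Since $d\gg n^{1+1/m}$, we have $\sqrt n\,\Delta_k\to0$.

For $k\geq m$, inequality~\eqref{e:Delta} gives $\Delta_k\leq CK^{k-m}$. Apply Theorem~\ref{thm:tv} with $R=\sqrt{d/n}$, which exceeds $2K$ for large $n$:
\[
\TV_n\leq o(1)+C\sqrt n\sum_{k\geq m}K^{k-m}R^{-k}\leq o(1)+C\sqrt{n^{m+1}/d^m}\longrightarrow0 .
\]

(ii) If $d\geq\sqrt n$, then $N\geq cn$, so $d/N^2\to0$ and $d^m/N^{m+1}\to0$. If $d<\sqrt n$, then $d/N\to0$. In both cases $m^3d\leq N^2$ for large $n$, and $\eta_m\to0$. By Proposition~\ref{prop:mom}, $\widehat M_{m,s}$ converges in probability to $M_{m,s}(\mu_j)$ under $P_{\mu_j^d}$. For some $s$, the two limits differ.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Let $\mathcal V_m\subset L^1(\gamma)$ be spanned by the functions $z^k\chi_s(z)$ with $k<m$ and $s\in\{0,1\}$. It is finite-dimensional and contains $1$. If $\mathcal V_{m+1}=\mathcal V_m$, then $\mathcal V_m$ is stable under multiplication by $z$ and contains all polynomials, which is impossible.

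By the Hahn--Banach theorem, some $\varphi\in L^\infty(\gamma)$ annihilates $\mathcal V_m$ but not $\mathcal V_{m+1}$. Rescale it so that $|\varphi|\leq1/2$. Then $\mu=(1+\varphi)\gamma$ is a probability measure of order $m$ against $\gamma$.

Let $\mu^d=(1+\varphi)\gamma_d/Z_d$, where $Z_d\in[1/2,3/2]$ is the normalizing constant. By (F1), this sequence has profile $\mu$. Its transition density is $(1+\varphi(\sqrt d\langle x,x'\rangle))/Z_d$, which lies in $[1/3,3]$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:est} and Proposition~\ref{prop:single}}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
For $d\geq C_0n$, put $x=(d/n)\log n$ and $D_*=\log n/\log x$. Then $D_*\leq\log n/\log\log n$, and the claimed rate is $(1\vee D_*)^{-\alpha}$.

\emph{Lower bound.} Let $D=\lceil4D_*\rceil$, and fix a smooth function $\psi\neq0$ with compact support in $(0,1)$. For $\theta\in[-1,1]^{4D}$, set
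\[
\varphi_\theta(z)=c_0D^{-\alpha}\sum_{j=1}^{4D}\theta_j\,\psi\big(2D(z+1)-j+1\big).
\]
The bumps have disjoint supports. For $c_0=c_0(\alpha)$ small enough, the $C^\alpha$ norm of $\varphi_\theta$ is at most $1/2$.

Impose the $2D$ linear conditions $\int z^k\chi_s(z)\varphi_\theta(z)\,dz=0$ for $k<D$ and $s\in\{0,1\}$. They define a nonempty polytope in the cube, and a vertex $\theta$ of this polytope has at least $2D$ coordinates equal to $\pm1$. For this $\theta$, the functions $g_\pm=\frac12\pm\varphi_\theta$ belong to $\mathcal G$ and satisfy $\|g_+-g_-\|_2\geq cD^{-\alpha}$. Moreover $\Delta_k=0$ for $k<D$, and $\Delta_k\leq\sqrt2$ for all $k$.

Apply Theorem~\ref{thm:tv} with $K=1$ and $R^2=Dd/n$. This choice is admissible for large $n$, since $1\leq D\leq n/64$. We have $R^2\geq4x/\log x$ and $x\geq\log n$. So $e^{C}/R\leq x^{-1/4}$ for large $n$, where $C$ is the constant of Theorem~\ref{thm:tv}. Since $x^{-D/4}\leq x^{-D_*}=1/n$,
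\[
\TV(P_{g_+},P_{g_-})\leq2\sqrt{2n}\,(e^C/R)^D+Ce^{-n}\leq2\sqrt{2/n}+Ce^{-n}.
\]
Le Cam's two-point inequality gives $\mathcal R_{n,d}\geq cD^{-\alpha}$.

\emph{Upper bound.} Let $(\ell_j)$ be the orthonormal Legendre polynomials on $[-1,1]$. The absolute values of the coefficients of $\ell_j$ sum to at most $C^{j+1}$. Estimate $\int\ell_jg$ by replacing each monomial $z^k$ by $\widehat M_{k,0}+\widehat M_{k,1}$, which equals $1$ for $k=0$.

For an integer $D\geq1$, let $\widehat g_D$ be the resulting expansion of degree $D$, projected on the $L^2$ ball of radius $\sqrt2B$. This ball contains $\mathcal G$, and the projection makes the loss bounded. Jackson's approximation theorem and Proposition~\ref{prop:mom} give, when $D^3d\leq N^2$,
\begin{equation}\label{e:risk}
\sup_{g\in\mathcal G}\E\|\widehat g_D-g\|_2^2\leq CD^{-2\alpha}+C^D\eta_D+Cn^{-2}.
\end{equation}

If $D_*<8$, the zero estimator attains the claimed rate. Otherwise $d\leq n^{9/8}$, and we take $D=\lfloor D_*/8\rfloor$. Then $N\geq cn$ and $D=o(\log n)$. For large $n$, it follows that $D^3d\leq N^2$, that $C^D=n^{o(1)}$, and that $(1+Dd/N)^D\leq x^D\leq n^{1/8}$. So $C^D\eta_D\leq n^{-7/16+o(1)}$, and the first term of~\eqref{e:risk} dominates.

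\emph{Consistency.} If $d\to\infty$ with $d<C_0n$, then $\eta_D\to0$ for each fixed $D$, and~\eqref{e:risk} gives $\mathcal R_{n,d}\to0$. If $d\geq C_0n$, the rate tends to zero exactly when $\log(d/n)=o(\log n)$. A general sequence splits into these two cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Apply Lemma~\ref{lem:orth} with $K=1$ and $R=\sqrt{d/n}$. Since $\Lambda_i(z_i)=1$,
\[
\E_z|\Lambda_i(0)-1|\leq\sum_{k\geq1}\E_z|\Lambda_{i,k}|\leq C\sqrt{n/d}.
\]
With Lemma~\ref{lem:dens}, this gives $\TV(Q_z,Q_{z^{i\to0}})\leq C(\sqrt{n/d}+e^{-n})$.

Drawing $Y$ from $Q_{z^{i\to0}}$ instead of $Q_z$ therefore changes the law of $(z,A)$ by at most this amount. Under the modified law, $z_i$ is independent of $A$ given $s_i$, so every estimator has risk at least $\E\Var(z_i\mid s_i)$. We may assume that $|\widehat z_i|\leq1$. The loss is then at most $4$, and the claim follows.
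\end{proof}

\end{document}
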